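\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,paralist,cite}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\def\mc{\mathcal}

\title{\huge A short proof of the graph conditions for\\ generic distributed observability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a structured linear system,~$A$, whose individual states are observed by agents. The agents exchange observations over one digraph and fuse predictions, with weights~$W$, over another, possibly the same. Doostmohammadian and Khan characterized the generic observability of the resulting pair,~$(W\otimes A,D_H)$, by a condition on contractions and a condition on parent strongly connected components. This paper provides:
\begin{inparaenum}[(i)]
\item a short, self-contained proof of the characterization, with contractions taken over all maximum matchings and forwarded observations counted, for free weights (self-weights included), and for stochastic weights when some agent has a path to all others in the prediction digraph;
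\item examples in which the printed statement fails without these provisions;
\item the exact condition for stochastic weights on an arbitrary digraph.
\end{inparaenum}
The proof rests on one parameter count, which locates the supports of the eigenvectors of both~$A$ and~$W$. It uses neither the structural observability theorem nor the digraph of the Kronecker product.
\end{abstract}

\section{Introduction}
In many networks, social networks among them, the pattern of interactions is known but their strengths are not. The state of such a network may be tracked by agents that each see a small part of it and communicate once per time step. A basic design question is which communication links make the whole state observable to every agent, for almost all interaction strengths.

This paper revisits the answer given by Doostmohammadian and Khan in~\cite[Theorem~5]{dk14}. Every agent must have direct access to an observation from each \emph{contraction} of the system digraph, whereas for each \emph{matched parent component} a directed path to a suitable agent is enough. The proof in~\cite{dk14} derives necessity from the centralized theory, which is built on the structural observability theorem~\cite{lin,shields} and on several matching lemmas. For sufficiency it refers to~\cite{dk13}, where the structural theorem is applied to the digraph of~$W\otimes A$. Later work on sufficient conditions also argues on this product digraph~\cite{dk20,d26}. The structural theorem, however, presumes independent entries, which a Kronecker product does not have. Applied to the product, it can accept a pair that is unobservable for all~$A$ and~$W$ (Example~\ref{ex1}). For fixed weights and input matrices of product form, an algebraic test is given in~\cite{hao} in terms of the Jordan chains of the factors.

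Our argument treats the two factors separately. \emph{First}, a parameter count shows that, in a generic matrix, an eigenvector with a non-zero eigenvalue is non-zero everywhere downstream of its support. \emph{Second}, if~$W$ is near a suitable diagonal matrix, then an eigenvector of~$W\otimes A$ with a non-zero eigenvalue, written as a matrix, has eigenvectors of~$A$ as its columns and eigenvectors of~$W$ as its rows. Following its non-zero entries along columns and rows then leads to an observed entry. The zero eigenvalue needs only one exchange along an alternating path.

Several ingredients have precedents:
\begin{inparaenum}[(a)]
\item Lemma~\ref{rank} is standard matching theory, and algebraic independence is a standard model of genericity~\cite{murota};
\item Lemma~\ref{support} is a form of the classical fact that an accessible structured system generically has no unobservable non-zero mode~\cite{lin,shields}, and eigenvector supports are related to closed sets in~\cite{gilbert};
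\item coincidences between products of eigenvalues are identified as an obstruction in~\cite[Corollary~3]{hao};
\item specializing to diagonal or tree-shaped weights is a familiar device, see, e.g.,~\cite{cowan,zhang}.
\end{inparaenum}
We prove both lemmas in full. Beyond linear algebra, the main proof uses the Popov--Belevitch--Hautus (PBH) test, the fact that a field generated over~$\mathbb{Q}$ by~$m-1$ numbers contains no~$m$ algebraically independent ones, and, for stochastic weights, the Perron--Frobenius theorem.

Section~\ref{pre} sets up the problem and explains how the statement in~\cite{dk14} has to be read. Section~\ref{lems} proves the two lemmas, and Section~\ref{main} proves the theorem. Section~\ref{stoch}, on which that proof does not depend, settles the remaining stochastic cases. Section~\ref{ill} contains the examples, and Section~\ref{con} concludes.

\section{Preliminaries and Problem formulation}\label{pre}

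\subsection{System, agents, and distributed observability}
The system digraph,~$\mc{G}_A$, has the states~$1,\ldots,n$ as its nodes. The entry~$a_{st}$ of~$A$ is a free real parameter if~$t\to s$ is an edge, and is zero otherwise. Agent~$j\in\{1,\ldots,N\}$ has an observation matrix,~$H_j$, each row of which observes one state; Remark~\ref{genH} treats general rows. Observations are sent over a digraph~$\mc{G}_\alpha$ and predictions over a digraph~$\mc{G}_\beta$. A single network is the case~$\mc{G}_\alpha=\mc{G}_\beta$. As in~\cite[Section~III]{dk14}, the weight~$w_{ij}$ is free if~$j=i$ or if~$j\to i$ is a link of~$\mc{G}_\beta$, and is zero otherwise. With~$\mc{N}_\alpha(i)$ the set of in-neighbors of~$i$ in~$\mc{G}_\alpha$, the matrix~$D_H$ is block-diagonal with the blocks
\[
\widetilde H_i=\sum_{j\in\{i\}\cup\mc{N}_\alpha(i)}H_j^\top H_j .
\]
We say that agent~$i$ \emph{holds} a state if it observes that state itself, or receives a direct link in~$\mc{G}_\alpha$ from an agent that does. Let~$\mc{O}_i$ be the set of these states. Then~$\widetilde H_i$ is diagonal and is non-zero exactly at the positions in~$\mc{O}_i$.

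Distributed observability is the observability of~$(W\otimes A,D_H)$. Write a vector in~$\mathbb{C}^{nN}$ as an~$n\times N$ matrix,~$X$, with one column per agent. By the PBH test~\cite{hautus}, the pair is unobservable if and only if there are~$X\neq0$ and~$\lambda\in\mathbb{C}$ with
\begin{equation}\label{hidden}
AXW^\top=\lambda X,\qquad X_{si}=0\ \text{ whenever }s\in\mc{O}_i .
\end{equation}
We call such an~$X$ a \emph{hidden mode}.

The pair is \emph{generically observable} if it is observable for almost all values of the free entries of~$A$ and~$W$. The minors of the observability matrix are polynomials in these values, so \emph{one observable choice is enough}. The same holds when~$W$ is required to be stochastic (non-negative with unit row sums), with the off-diagonal weights as parameters. Algebraic independence is always meant over~$\mathbb{Q}$. Algebraically independent tuples are dense, since the other tuples lie on countably many hypersurfaces.

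\subsection{Graph notions}
{\bf Closed sets}: A set of nodes is closed if no edge leaves it. Paths may have length zero. A \emph{root} is a node with a path to every node.

{\bf Parent SCC}: A strongly connected component (SCC) of~$\mc{G}_A$ is a parent if it is closed. Every non-empty closed set contains a parent SCC, and a closed set that meets an SCC contains all of it. An SCC is \emph{matched} if disjoint cycles cover it. We write~$\mc{J}_\mc{S}$ for the set of agents that hold a state in~$\mc{S}$.

{\bf Contraction}: A matching,~$\mc{M}$, is a set of edges of~$\mc{G}_A$ with distinct tails and distinct heads; it \emph{covers} its tails. Let~$\mc{M}$ have maximum size, and let~$t_0$ be an uncovered state. An \emph{alternating path} is a sequence
\[
t_0\to s_1\leftarrow t_1\to s_2\leftarrow\cdots\to s_\ell\leftarrow t_\ell,\qquad \ell\geq0,
\]
with distinct~$t_0,\ldots,t_\ell$, whose backward edges are in~$\mc{M}$ and whose forward edges are not. The set of all possible end states,~$t_\ell$, is the contraction~$\mc{C}(\mc{M},t_0)$.

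\subsection{Problem formulation}\label{form}
Our goal is~\cite[Theorem~5]{dk14}, stated below as Theorem~\ref{th}. In~\cite{dk14}, an agent that observes a state in a contraction is called an~$\alpha$-agent, and one that observes a state in a matched parent SCC is called a~$\beta$-agent. Receiving a direct link from such an agent is thus what we call holding the state. The hypothesis in~\cite{dk14} that~$H$ contains the necessary observations follows from the conditions of the theorem, so we drop it.

The printed statement needs care in three places. In each, the most literal reading is false.
\begin{enumerate}[(a)]
\item \emph{Contractions range over all maximum matchings.} In~\cite[Lemma~2]{dk14}, the family of contractions is taken to be independent of the matching. It need not be, and one matching is not enough (Example~\ref{ex2}).
\item \emph{The agent at the end of the path in condition (ii)-(b) may hold its observation through a link.} This only strengthens the sufficiency claim, and changes nothing if observations of matched parent SCCs are not forwarded. If they are forwarded, necessity can fail without it (Example~\ref{ex3}).
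\item \emph{Stochastic weights are not the same as free weights.} The definition in~\cite{dk14} takes~$W$ stochastic. We prove the theorem for free weights on every network, and for stochastic weights when~$\mc{G}_\beta$ has a root. Without a root, sufficiency can fail (Example~\ref{ex4}), and Theorem~\ref{th2} gives the exact condition.
\end{enumerate}

\section{Recovering rank and accessibility}\label{lems}

\subsection{Contractions and the zero eigenvalue}
\begin{lem}\label{rank}
Let~$\mc{O}$ be a set of states.
\begin{enumerate}[(a)]
\item If~$\mc{O}$ misses some contraction, then the columns of~$A$ outside~$\mc{O}$ are linearly dependent.
\item If~$\mc{O}$ meets every contraction, then it meets every unmatched parent SCC. If, in addition, the free entries of~$A$ are algebraically independent, then the columns of~$A$ outside~$\mc{O}$ are linearly independent.
\end{enumerate}
\end{lem}
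\begin{proof}
(a) Let~$\mc{O}$ miss~$\mc{C}=\mc{C}(\mc{M},t_0)$, and let~$t\to s$ with~$t\in\mc{C}$. Then~$s$ is the head of an edge of~$\mc{M}$, since otherwise the alternating path to~$t$, followed by~$t\to s$, would augment~$\mc{M}$. The tail of that edge lies in~$\mc{C}\setminus\{t_0\}$. Hence the~$|\mc{C}|$ columns indexed by~$\mc{C}$ are supported on at most~$|\mc{C}|-1$ rows.

(b) Take a maximum matching,~$\mc{M}$, that covers as many states outside~$\mc{O}$ as possible. If some~$t_0\notin\mc{O}$ were uncovered, an alternating path would lead from~$t_0$ to some~$t_\ell\in\mc{O}$. Exchanging the edges along it would cover~$t_0$ in place of~$t_\ell$, contrary to the choice of~$\mc{M}$. So~$\mc{M}$ covers every state outside~$\mc{O}$. If a parent SCC misses~$\mc{O}$, then~$\mc{M}$ permutes its states, so it is matched. Finally, the minor of~$A$ on the columns outside~$\mc{O}$ and the rows matched to them is a non-zero integer polynomial in the free entries.
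\end{proof}

\subsection{Closed sets and the non-zero eigenvalues}
The digraph of a square matrix,~$B$, has the edge~$t\to s$ when~$b_{st}\neq0$.

\begin{lem}\label{support}
Let the non-zero entries of~$B$ be algebraically independent. If~$Bv=\lambda v$ with~$\lambda\neq0$ and~$v\neq 0$, then the support of~$v$ is closed in the digraph of~$B$.
\end{lem}
\begin{proof}
Let~$B$ have~$m$ non-zero entries, let~$T$ be the support, and scale~$v$ so that one coordinate is~$1$. Suppose that an edge goes from~$T$ to some~$s\notin T$. For each~$q\in T\cup\{s\}$, the equation
\[
\sum_{t\in T}b_{qt}v_t=\lambda v_q
\]
has a non-zero term on the left. Solve it for the entry of~$B$ in that term. This expresses~$|T|+1$ entries, one in each of these rows, rationally through~$\lambda$, the~$|T|-1$ other non-zero coordinates of~$v$, and the other~$m-|T|-1$ entries. All~$m$ entries then lie in a field generated by~$m-1$ numbers, a contradiction.
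\end{proof}

\section{Recovering observability at every agent}\label{main}
\begin{theorem}\label{th}
The pair~$(W\otimes A,D_H)$ is generically observable if and only if every agent,~$i$, satisfies the following:
\begin{enumerate}[(i)]
\item For every contraction,~$\mc{C}$, agent~$i$ holds a state in~$\mc{C}$;
\item For every matched parent SCC,~$\mc{S}$, either
\begin{inparaenum}[(a)]
\item agent~$i$ holds a state in~$\mc{S}$, or
\item $\mc{G}_\beta$ has a directed path from~$i$ to an agent that holds a state in~$\mc{S}$.
\end{inparaenum}
\end{enumerate}
The conditions are necessary for every numerical choice of~$A$ and~$W$. If~$\mc{G}_\beta$ has a root, the equivalence also holds with~$W$ required to be stochastic.
\end{theorem}
\begin{proof}
\emph{Necessity.} If (i) fails at agent~$i$, Lemma~\ref{rank}(a) gives~$v\neq0$ that vanishes on~$\mc{O}_i$ and has~$Av=0$. Then~$ve_i^\top$ is a hidden mode, where~$e_i$ is the~$i$th unit vector. If (ii) fails for~$i$ and~$\mc{S}$, the set,~$\mc{R}$, of agents reachable from~$i$ in~$\mc{G}_\beta$ is closed and misses~$\mc{J}_\mc{S}$. The vectors supported in a closed set form an invariant subspace. So~$W$ has an eigenvector~$u$ supported in~$\mc{R}$, and~$A$ has an eigenvector~$v$ supported in~$\mc{S}$. Then~$vu^\top$ is a hidden mode.

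\emph{Sufficiency.} Choose the free entries of~$A$ algebraically independent. Let~$\Lambda$ be the finite set consisting of~$1$ and all ratios of non-zero eigenvalues of~$A$. Choose~$d_1,\ldots,d_N>0$ with~$d_i/d_j\notin\Lambda$ for~$i\neq j$. Take~$W$ close to~$\mathrm{diag}(d_1,\ldots,d_N)$, with positive and algebraically independent free entries. Then:
\begin{itemize}
\item[(W1)] $W$ is invertible and diagonalizable, and no ratio of two distinct eigenvalues of~$W$ lies in~$\Lambda$.
\item[(W2)] For every parent SCC,~$\mc{S}$, no eigenvector of~$W$ vanishes on all of~$\mc{J}_\mc{S}$.
\end{itemize}
Here (W1) holds because the eigenvalues are close to the~$d_i$. For (W2), the support of an eigenvector is closed by Lemma~\ref{support}, and every agent has a path to~$\mc{J}_\mc{S}$: by (ii) if~$\mc{S}$ is matched, and by (i) and Lemma~\ref{rank}(b) if it is not.

Suppose that~$X$ is a hidden mode. If~$\lambda=0$, then~$AX=0$, and Lemma~\ref{rank}(b), applied to each column, gives~$X=0$. So~$\lambda\neq0$. Write~$X=\sum_\mu X_\mu$, where the rows of~$X_\mu$ lie in the~$\mu$-eigenspace of~$W$. Eq.~\eqref{hidden} splits into
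\[
AX_\mu=(\lambda/\mu)X_\mu\qquad\text{for each }\mu .
\]
If~$X_\mu\neq0$, then~$\lambda/\mu$ is a non-zero eigenvalue of~$A$, so by (W1) only one~$\mu$ occurs. Thus every non-zero row of~$X$ is an eigenvector of~$W$, and every column of~$X$ has closed support by Lemma~\ref{support}.

The support of a non-zero column contains a parent SCC,~$\mc{S}$. Pick~$s\in\mc{S}$. Row~$s$ is non-zero, so (W2) gives~$X_{sj}\neq0$ for some~$j\in\mc{J}_\mc{S}$. Column~$j$ is then non-zero on all of~$\mc{S}$, including a state that agent~$j$ holds. This contradicts Eq.~\eqref{hidden}.

\emph{Stochastic weights.} Let~$r$ be a root, and make~$d_r$ the largest of the~$d_i$. By the Perron--Frobenius theorem~\cite[Ch.~8]{horn}, the non-negative matrix~$W$ has an eigenvector~$p\geq0$ for its spectral radius,~$\rho$, which is close to~$d_r$. If~$p_i$ is a largest coordinate, then~$\rho\leq\sum_jw_{ij}$. This sum is close to~$d_i$, so~$i=r$. The support of~$p$ is closed and contains a root, so~$P=\mathrm{diag}(p)$ is invertible. The matrix~$\rho^{-1}P^{-1}WP$ is stochastic and has the pattern of~$W$. A hidden mode,~$X$, for this matrix would give the hidden mode~$XP$ for~$W$.
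\end{proof}

\begin{rem}
A root is automatic on a single network of necessary agents. Let~$\mc{G}_\alpha=\mc{G}_\beta$, and let each agent be the only observer of some contraction or of some matched parent SCC. Suppose that the conditions hold as printed in~\cite{dk14}, with the path in (ii)-(b) ending at an observer. The only observer of a contraction is a root, by (i). If there is no such agent, then (ii) joins any two agents by a path in at least one direction, and a finite digraph with this property has a root.
\end{rem}

\begin{rem}\label{genH}
The proof extends to observations that combine several states with free coefficients. Let~$H^{(i)}$ stack the rows of~$H$ available to agent~$i$, and let~$\mc{O}_i$ be the set of states that they involve. Column~$i$ of a hidden mode now lies in~$\ker H^{(i)}$. Replace (i) by the condition that~$\left[\begin{smallmatrix}A\\ H^{(i)}\end{smallmatrix}\right]$ has structural rank~$n$, i.e., that its columns can be matched to distinct rows. Necessity is as before. For sufficiency, take the free entries of~$A$ and~$H$ jointly algebraically independent. The matching gives full column rank, and it permutes any parent SCC that misses~$\mc{O}_i$, so it replaces Lemma~\ref{rank}(b). In the last step, column~$j$ is a vector~$v$ with~$Av=\nu v$,~$\nu\neq0$, and its support meets~$\mc{O}_j$. Lemma~\ref{support}, applied to~$\left[\begin{smallmatrix}A&0\\ H&0\end{smallmatrix}\right]$ and its eigenvector~$\left[\begin{smallmatrix}v\\ Hv/\nu\end{smallmatrix}\right]$, gives~$H^{(j)}v\neq0$.
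\end{rem}

\section{Stochastic weights on arbitrary networks}\label{stoch}
Let~$\mc{R}_1,\ldots,\mc{R}_k$ be the SCCs of~$\mc{G}_\beta$ that no link enters. A root exists exactly when~$k=1$. For~$k>1$, the eigenvalue~$1$ of a stochastic~$W$ is repeated; see~\cite{ugr} for the related effect on the detectability of consensus-based observers. We use Menger's theorem~\cite{digraphs}: if there are no~$k$ node-disjoint paths from one node set to another, then some set of fewer than~$k$ nodes meets every such path.

\begin{theorem}\label{th2}
With~$W$ stochastic,~$(W\otimes A,D_H)$ is generically observable if and only if (i) and (ii) hold at every agent and
\begin{itemize}
\item[(iii)] for every matched parent SCC,~$\mc{S}$, there are~$k$ node-disjoint paths in~$\mc{G}_\beta$ that end in~$\mc{J}_\mc{S}$, one starting in each~$\mc{R}_a$.
\end{itemize}
\end{theorem}
\begin{proof}
Fix~$r_a\in\mc{R}_a$ for each~$a$. The rows of~$W-I$ indexed by~$\mc{R}_a$ are supported in~$\mc{R}_a$, and each sums to zero, so they are dependent. Hence~$\dim\ker(W-I)\geq k$.

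\emph{Necessity.} Only (iii) is new, and we may assume that all free weights are positive. If (iii) fails for~$\mc{S}$, a set~$\mc{Z}$ of fewer than~$k$ agents meets every path from~$\{r_1,\ldots,r_k\}$ to~$\mc{J}_\mc{S}$. Take~$u\neq0$ with~$Wu=u$ that vanishes on~$\mc{Z}$. Let~$\mc{B}$ be the set of agents with a path to~$\mc{J}_\mc{S}$ that avoids~$\mc{Z}$. It contains no~$r_a$, and the in-neighbors of its members lie in~$\mc{B}\cup\mc{Z}$. Suppose that~$|u|$ has a positive maximum on~$\mc{B}$, at~$i$. Since~$u_i$ is a weighted average, every in-neighbor of~$i$ attains the same maximum, and so lies in~$\mc{B}$. Repeating this step reaches some~$r_a$, a contradiction. So~$u$ vanishes on~$\mc{B}\cup\mc{Z}\supseteq\mc{J}_\mc{S}$. With~$v$ an eigenvector of~$A$ supported in~$\mc{S}$, the matrix~$vu^\top$ is a hidden mode.

\emph{Sufficiency.} Take~$A$ and~$\Lambda$ as before. The earlier argument used only (W1) and (W2), so we construct a stochastic~$W$ with these properties. Take a spanning forest of~$\mc{G}_\beta$ directed away from~$r_1,\ldots,r_k$. Give each~$r_a$ the self-weight~$1$. Give every other agent,~$i$, a self-weight~$d_i\in(0,1)$, and the weight~$1-d_i$ on its incoming forest link. Choose the~$d_i$ so that no ratio of two members of the list~$1,(d_i)_i$ lies in~$\Lambda$. After reordering the agents, this matrix is triangular. Perturb it to a stochastic~$W$ whose free off-diagonal weights are positive and algebraically independent. Exactly~$k$ eigenvalues are near~$1$, and the others are simple. Since~$\dim\ker(W-I)\geq k$, (W1) holds.

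For (W2), let~$Wu=\mu u$ with~$u\neq0$. If~$\mu\neq1$, write this as
\[
\sum_{j\neq q}w_{qj}(u_j-u_q)=(\mu-1)u_q .
\]
The left side has a non-zero term whenever~$q$ is in the support of~$u$ or is an out-neighbor of it. The count in Lemma~\ref{support}, applied to the off-diagonal weights, shows that the support is closed. It therefore meets~$\mc{J}_\mc{S}$, as before.

If~$\mu=1$, we need the columns of~$W-I$ outside~$\mc{J}_\mc{S}$ to be independent. There are no such columns if~$\mc{S}$ is unmatched. Otherwise, since the minors are integer polynomials in the off-diagonal weights, one choice of weights with independent columns is enough. Extend the paths in (iii) to a spanning forest directed away from their initial nodes. Put the weight~$1$ on its links and~$0$ on all other links. Then~$Wu=u$ makes~$u$ constant on each tree, and each tree meets~$\mc{J}_\mc{S}$. So~$u$ vanishes on~$\mc{J}_\mc{S}$ only if~$u=0$.
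\end{proof}

\section{Illustrations}\label{ill}
The first example shows why we avoid the product digraph. The other three justify items (a)--(c) of Section~\ref{form}.

\begin{ex}\label{ex1}
Let~$\mc{G}_A$ have the edges~$1\to2$ and~$2\to2$. Agent~$1$ observes both states and agent~$2$ observes none. Let~$\mc{G}_\alpha$ have no links, and let~$\mc{G}_\beta$ have both. Write~$(i,s)$ for state~$s$ at agent~$i$. In the digraph of~$W\otimes A$, both unobserved nodes,~$(2,1)$ and~$(2,2)$, have an edge to the observed node~$(1,2)$. They are also matched, by~$(2,1)\to(1,2)$ and~$(2,2)\to(2,2)$. The pattern thus passes the structural test. Yet agent~$2$ holds no state in the contraction~$\{1,2\}$, so the pair is unobservable for all~$A$ and~$W$.
\end{ex}

\begin{ex}\label{ex2}
Let~$\mc{G}_A$ have the edges~$1\to3$,~$2\to3$,~$3\to3$,~$3\to4$, and~$4\to4$. The maximum matching~$\{3\to3,4\to4\}$ gives the contractions~$\{1,3,4\}$ and~$\{2,3,4\}$. An agent with~$\mc{O}_i=\{3,4\}$ holds a distinct state from each, and it holds the only parent SCC,~$\{4\}$. But columns~$1$ and~$2$ of~$A$ are dependent, so the pair is unobservable. The missed contraction,~$\{1,2\}$, comes from the matching~$\{1\to3,4\to4\}$.
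\end{ex}

\begin{ex}\label{ex3}
Let~$A$ be diagonal with~$n=N=3$, and let agent~$j$ observe state~$j$. Take the single network with the links~$1\to2$,~$2\to3$, and~$3\to2$. There are no contractions, agent~$2$ holds every state, and every agent has a path to it. Agent~$1$ is a root, so the pair is generically observable, also with stochastic weights. Yet agent~$3$ has neither a link from, nor a path to, the only observer of the matched parent SCC~$\{1\}$.
\end{ex}

\begin{ex}\label{ex4}
Let~$\mc{G}_A$ be one state with a self-loop, observed only by agent~$3$ of three agents. Take the single network with the links~$1\to3$ and~$2\to3$. Conditions (i) and (ii) hold, also as printed, and free weights give generic observability. A stochastic~$W$, however, has~$w_{11}=w_{22}=1$. With positive weights on the two links,~$X=[\,w_{32}\ \ {-w_{31}}\ \ 0\,]$ is then a hidden mode. Here~$k=2$ and~$|\mc{J}_\mc{S}|=1$, so (iii) fails.
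\end{ex}

\section{Conclusions}\label{con}
The two conditions of~\cite{dk14}, read as in Section~\ref{form}, correspond to the two cases of the PBH test. Contractions govern the zero eigenvalue, which an agent can resolve only with the observations that it holds. Parent SCCs govern the non-zero eigenvalues, whose eigenvectors spread along the edges of the system digraph and of the prediction digraph. This gives a direct proof for free weights, and for stochastic weights on rooted networks. On other networks, stochastic weights require one further condition, on disjoint paths.

\end{document}
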